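# The 123 Theorem Meets Reliability Analysis: Sharp Limits on the Gain from Partitioning in Two-Replica Vehicular Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract—** Partitioning an application over a vehicular cloud (VC) exposes it to the departures of more vehicles, but it also shrinks the replicas and speeds up their replacement. We determine how much reliability this exchange can gain. In our model, each of $n$ groups runs on two vehicles, replacements come from an unlimited pool of vehicles present at the start, and sojourn times have an arbitrary hazard rate. We assume that the recruitment durations of the groups add up to at least that of the whole application, and that one of them is stochastically largest. Let $R(t)$ and $R_{\mathcal P}(t)$ be the probabilities of surviving to time $t$ without and with partitioning. We prove that $R_{\mathcal P}(t)\le R(t)^{n/(2n-1)}$, and that the exponent is optimal at every reliability level. We then prove that $R_{\mathcal P}(t)\le R(t)$ in two cases: (i) the hazard rate is unimodal; (ii) recruitment durations are proportional to group size and have a nonincreasing density. A hazard with two peaks can reverse this inequality, and without shape conditions partitioning can multiply the mean time to failure by an arbitrarily large factor. None of the bounds requires departures to be rare. When they are rare, the first bound reduces to an inequality of Alon and Yuster.

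**Index Terms—** Vehicular cloud, application partitioning, redundancy, mean time to failure, stochastic order, dead-time counter, 123 theorem.

## I. Introduction

A vehicular cloud (VC) runs applications on vehicles that may leave at any moment. The strategy $\mathtt J_2$ of Ghazizadeh *et al.* [1] protects an application by running it on two vehicles. When one leaves, the other recruits a replacement, and the application is lost if the recruiter leaves before it has finished.

Abdisarabshali *et al.* [2] extended this strategy to applications partitioned into $n$ groups of dependent sub-tasks. Their scheme, RP-VC$_n$, gives every group its own pair of vehicles and recruits among the vehicles that were present when processing began. They measure its reliability by the conditional mean time to failure (C-MTTF) of a fixed deployment.

### A. Motivations and Challenges

The experiments in [2, Sec. VI-A] display two opposing effects. At a fixed recruitment speed, the C-MTTF falls as $n$ grows. However, smaller groups have smaller images to transfer, and faster recruitment raises the C-MTTF. The two effects are varied separately there, although they have a common cause. This suggests two questions.

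- **(Q1)** If partitioning divides the recruitment duration among the groups, can the partitioned application be more reliable than the whole one?
- **(Q2)** If so, by how much, and for which departure patterns?

Two difficulties stand in the way.

- **(C1)** *The effects cancel to first order.* For a small constant departure rate $\lambda$ and recruitment duration $U$, a pair of vehicles fails at a rate of about $2\lambda^2\,\mathbb E[U]$. So does a system of $n$ pairs with duration $U/n$. The usual rare-failure approximation therefore cannot decide (Q1).
- **(C2)** *The process does not regenerate.* All recruits belong to one initial cohort, so their departure rate depends on calendar time. Outside the exponential case, a completed recruitment is not a renewal.

### B. Related Work

*1) Redundancy in VCs:* The mean time to failure of an unpartitioned application is studied in [1], and with more replicas in [3]. The work [2] gives a formula for the C-MTTF of RP-VC$_n$ and evaluates it for exponential sojourn and recruitment times. It proves no comparison between partitions. We use its model but not its semi-Markov decomposition (see Remark 1).

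*2) Repairable Systems and Storage:* A single group with a constant hazard is Gaver's parallel system [4]. Dwyer *et al.* [5] treat time-dependent failure rates with fixed repair times, when the product of the two is small. The conflict between repair speed and exposure to concurrent failures is also known in replicated storage [6].

The closest result we know is due to Venkatesan *et al.* [7]. They show that, with two replicas and practical parameter values, all placement schemes have mean times to data loss within a factor of two of each other. That result compares means in a highly reliable regime. Ours compare entire lifetime distributions, allow time-varying hazards of any size, and determine the sign of the difference under shape conditions.

*3) Inequalities for Differences of Random Variables:* For i.i.d. real $X,X'$, Alon and Yuster [8] proved
$$\Pr[|X-X'|\le n]\le(2n-1)\Pr[|X-X'|\le 1]. \tag{1}$$
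The case $n=2$ is their *123 theorem*; see [9] for extensions to groups. Hodges and Lehmann [10] showed that $X-X'$ is unimodal when $X$ is. These facts govern the leading term of our problem when departures are rare. They suggested Theorem 2 and Theorem 3(i), respectively, and our extremal hazard is modeled on the extremal distribution of [8]. Our task is to prove such inequalities for the exact reliability, which involves any number of interacting departures.

### C. Outline and Summary of Contributions

- We define *conservative* partitions, whose recruitment durations add up to at least that of the whole application and include a stochastically largest one (Sec. II).
- We give an exact formula for the reliability of a group under any hazard rate and any recruitment law. It shows that reversing the hazard in time leaves the reliability unchanged (Sec. III).
- We express the cost of a longer recruitment through *exposure functions* and prove three inequalities for them (Sec. IV).
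- We show that a conservative partition into $n$ groups divides $-\log R(t)$ by at most $2-1/n$, and that this constant is sharp (Theorems 2 and 4).
- We show that such a partition gains nothing if the hazard is unimodal, or if recruitment is proportional to size and has a nonincreasing density (Theorem 3).

## II. System Model and Preliminaries

### A. VC and Reliability Models

We follow [2]. An unlimited pool of vehicles is present at time $0$. Their sojourn times are i.i.d. copies of a random variable $Z$ that has a density and hazard rate $h$. Thus each vehicle still present at time $s$ departs at rate $h(s)$, independently of the others.

A group starts on two vehicles. When one departs, the other begins a recruitment. Recruitment durations are independent copies of a random variable $U\in[0,\infty)$, independent of the sojourn times. If the recruiter departs before the recruitment ends, the group fails. Otherwise, the group receives an unused vehicle of the pool that is still present. Different groups use different vehicles and evolve independently.

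**Definition 1 (Reliability).** $R_U(t)$ is the probability that a group with recruitment duration $U$ has not failed by time $t$. Its *cumulative hazard* is $\phi_U=-\log R_U(t)$.

If $\Pr[Z>t]=0$, all reliabilities vanish at $t$ and our comparisons are trivial. We therefore fix a horizon $t$ with $\Pr[Z>t]>0$. Later departures do not affect $R_U(t)$, so we set $h=0$ outside $[0,t]$ and write
$$\mu(ds)=h(s)\,ds,\qquad H(x,y)=\int_x^y h(s)\,ds,\qquad H_t=H(0,t),\qquad \bar G_U(v)=\Pr[U>v].$$
Double integrals over pairs $(u,s)$ are taken with respect to $\mu\otimes\mu$. The stochastic order $V\le_{\rm st}U$ means $\bar G_V\le\bar G_U$.

### B. Partition Model and Problem Statement

The whole application has recruitment duration $U$. A partition $\mathcal P$ has $n$ groups with recruitment durations $U_1,\dots,U_n$, and it fails when any group fails. The two reliabilities are
$$R(t)=R_U(t),\qquad R_{\mathcal P}(t)=\prod_{i=1}^nR_{U_i}(t).$$
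Their integrals over $t\ge0$ are the C-MTTFs at the start of processing.

**Definition 2 (Conservative Partition).** $\mathcal P$ is *conservative* if:

- **(A1)** $U\le_{\rm st}U_1+\dots+U_n$ for some joint law of $(U_1,\dots,U_n)$ with the given marginals;
- **(A2)** after relabeling, $U_i\le_{\rm st}U_1$ for all $i$.

The joint law in (A1) serves only to compare distributions, and the groups still run independently. The basic example is $U_i\overset d=w_iU$, where $w_i$ is the fraction of the image held by group $i$. A search overhead is also allowed: $U=U'+U''$ and $U_i\overset d=U'+w_iU''$, with $U',U''\ge0$.

**Problem 1.** *How large can $R_{\mathcal P}(t)$ be in terms of $R(t)$ for a conservative partition? When is $R_{\mathcal P}(t)\le R(t)$ guaranteed?*

Like the C-MTTF, this problem concerns a fixed deployment, and both systems are observed over the same horizon. It does not account for faster completion through parallelism, or for applications too large to fit on one vehicle.

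## III. Modeling a Group as a Dead-Time Counter

### A. Counter Representation

Consider a Poisson process of intensity $h$ and a type I counter [11] opened at time $x$. The counter registers the first point after $x$, ignores all points for an independent duration distributed as $U$, registers the next point, and so on. Let $N(x)$ be the number of registered points, and define
$$Q_U^+(x)=\mathbb E\big[2^{N(x)}\big],\qquad P_U^+(x)=2\,\mathbb E\big[Q_U^+(x+U)\big]-Q_U^+(x),\qquad Q_U=Q_U^+(-\infty).$$
We omit the subscript $U$ when it is clear.

**Lemma 1 (Counter Representation).** *We have $R_U(t)=e^{-H_t}Q_U$. The function $Q^+$ is nonincreasing, $1\le Q^+\le e^{H_t}$, $0\le P^+\le Q^+$, and*
$$Q^+(x)=1+\int_x^\infty P^+d\mu,\qquad Q^+(x)-P^+(x)=2\int_x^\infty\bar G_U(s-x)P^+(s)\,\mu(ds). \tag{2}$$

*Proof.* See Appendix A. ∎

**Theorem 1 (Gap Formula).** *Let $s_1<\dots<s_k$ be the points of a Poisson process of intensity $h$ on $[0,t]$. Then*
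$$R_U(t)=\mathbb E\left[\prod_{j=1}^{k-1}\big(1-2\bar G_U(s_{j+1}-s_j)\big)\right],$$
*where an empty product equals $1$. In particular, $R_U(t)$ is unchanged when $h(s)$ is replaced by $h(t-s)$.*

*Proof.* See Appendix A. ∎

A VC that empties early and its mirror image, which empties late, are thus equally reliable over $[0,t]$. This symmetry lets us work from both ends of the interval, and it takes the place of the renewal argument ruled out by (C2).

### B. Joining the Past and the Future

Let $Q^-(x)$ and $P^-(x)$ be the values at $-x$ of $Q^+$ and $P^+$ computed for the intensity $s\mapsto h(-s)$. Then $Q^-\ge1$ is nondecreasing, $0\le P^-\le Q^-$, and
$$Q^-(x)=1+\int_{-\infty}^xP^-d\mu,\qquad Q^-(x)-P^-(x)=2\int_{-\infty}^x\bar G_U(x-u)P^-(u)\,\mu(du). \tag{3}$$
By Theorem 1, $Q_U^-(\infty)=Q_U$.

**Lemma 2 (Exchange Identity).** *For every $x$,*
$$Q_U\ge Q_U^-(x)P_U^+(x),\qquad Q_U\ge P_U^-(x)Q_U^+(x). \tag{4}$$
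*For any two recruitment durations $U$ and $V$,*
$$Q_V-Q_U=2\iint_{u<s}(\bar G_U-\bar G_V)(s-u)\,P_U^-(u)P_V^+(s). \tag{5}$$
*In particular, $V\le_{\rm st}U$ implies $\phi_V\le\phi_U$.*

*Proof.* See Appendix B. ∎

## IV. Reliability Analysis via Exposure Functions

### A. Exposure Functions

A failure requires two departures within one recruitment duration. We attach three weights to a pair of times $u\le s$:
$$\omega(u,s)=\frac{P^-(u)P^+(s)}{Q_U},\qquad K^-(u,s)=\frac{P^-(u)}{Q^-(s)},\qquad K^+(u,s)=\frac{P^+(s)}{Q^+(u)}.$$
By (4) and the monotonicity of $Q^\pm$, for $u\le x\le s$,
$$0\le\omega(u,s)\le K^-(u,s)\le K^-(u,x)\le1,\qquad \omega(u,s)\le K^+(u,s)\le K^+(x,s)\le1. \tag{6}$$

**Definition 3 (Exposure Functions).** For $v\ge0$, let
$$\Gamma_U(v)=2\iint_{0<s-u<v}\omega,\qquad \Lambda_U^\pm(v)=2\iint_{0<s-u<v}K^\pm,\qquad \Lambda_U=\tfrac12\big(\Lambda_U^-+\Lambda_U^+\big).$$

These are deterministic functions that depend on $U$ only through its law. The next lemma shows that $\Gamma$ gives the marginal cost of a longer recruitment, while $\Lambda$ bounds from below the cumulative hazard of every faster group.

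**Lemma 3.**

1. *$\phi_U=\mathbb E[\Lambda_U^\pm(U)]$. If $V\le_{\rm st}U$, then $\phi_V\ge\mathbb E[\Lambda_U^\pm(V)]$.*
2. *Let $A$ and $W$ be recruitment durations, and let $U^\tau$ have survival function $(1-\tau)\bar G_A+\tau\bar G_W$. Then*
$$\phi_W-\phi_A=\int_0^1\Big(\mathbb E[\Gamma_{U^\tau}(W)]-\mathbb E[\Gamma_{U^\tau}(A)]\Big)\,d\tau.$$

*Proof.* See Appendix B. ∎

### B. Three Increment Inequalities

We now compare two ways of absorbing an extra duration $b$: appending it to a recruitment of length $a$, or giving it to a new group. In all three propositions, $\Gamma=\Gamma_U$ and $\Lambda=\Lambda_U$ for an arbitrary $U$.

**Proposition 1 (Arbitrary Hazard).** *For all $a,b\ge0$,*
$$\Gamma(a+b)-\Gamma(a)\le2\Lambda(b).$$

*Proof.* See Appendix C. ∎

We call $h$ *unimodal on $[0,t]$* if, for some $m\in[0,t]$, it is nondecreasing on $[0,m]$ and nonincreasing on $[m,t]$. The value $h(m)=\infty$ is allowed, and monotone hazards are included.

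**Proposition 2 (Unimodal Hazard).** *If $h$ is unimodal on $[0,t]$, then for all $a,b\ge0$,*
$$\Gamma(a+b)-\Gamma(a)\le\Lambda(b).$$

*Proof.* See Appendix D. ∎

**Proposition 3 (Uniform Duration).** *Let $\xi$ be uniform on $(0,1)$. For every hazard and all $a,b>0$,*
$$\mathbb E\big[\Gamma((a+b)\xi)-\Gamma(a\xi)\big]\le\mathbb E[\Lambda(b\xi)].$$

*Proof.* See Appendix E. ∎

## V. Limits on the Gain from Partitioning

### A. A Bound for All Hazards

**Theorem 2 (Maximal Gain).** *For every hazard rate, every horizon $t$, and every conservative partition into $n$ groups,*
$$\phi_U\le\phi_{U_1}+2\sum_{i=2}^n\phi_{U_i}\le\Big(2-\frac1n\Big)\sum_{i=1}^n\phi_{U_i}.$$
*Consequently, $R_{\mathcal P}(t)\le R(t)^{n/(2n-1)}$.*

*Proof.* See Appendix F. ∎

By Bernoulli's inequality, $1-R(t)\le(2-1/n)(1-R_{\mathcal P}(t))$. Hence a conservative partition cannot halve a positive failure probability, however many groups it uses.

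### B. When Partitioning Gains Nothing

**Theorem 3 (No Gain).** *Suppose that one of the following holds.*

*(i) The partition is conservative and $h$ is unimodal on $[0,t]$.*

*(ii) $U$ has a nonincreasing density on $(0,\infty)$, and $U_i\ge_{\rm st}w_iU$ for constants $w_i>0$ with $\sum_iw_i\ge1$. The hazard is arbitrary.*

*Then $R_{\mathcal P}(t)\le R(t)$. If (i) holds for every $t$, or if (ii) holds, partitioning does not increase the C-MTTF.*

*Proof.* See Appendix F. ∎

Case (i) covers exponential, Weibull, gamma, Lomax, log-normal and log-logistic sojourn times. Case (ii) covers the exponential recruitment used in [2], [3], with any hazard rate. Since groups are independent, the theorem also applies to splitting one group of an existing deployment.

**Example 1.** Take the default parameters of [2], namely exponential sojourn and recruitment times with rates $\lambda_z=1$ and $\lambda_u=6$ per hour. With $\sigma=3+\lambda_u$, the underlying Markov chains give a C-MTTF of $\sigma/2$ for one group and $(\sigma^2+2)/(4\sigma)$ for two. The whole application lasts $4.5$ hours on average. Two halves that recruit twice as fast last $227/60\approx3.78$ hours. To break even they need $\lambda_u=6+\sqrt{79}$, a speed-up of about $2.48$.

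### C. Sharpness

The examples rest on the following estimate.

**Lemma 4 (Rare Departures).** *Let $\Phi_U=2\iint_{u<s}\bar G_U(s-u)$. Then $\phi_U\le\Phi_U$. If $U\le1$ and $\eta=\sup_xH(x,x+1)$, then $\phi_U\ge(1-3\eta)\Phi_U$.*

*Proof.* See Appendix G. ∎

Take $U=1$, $U_i=1/n$ and $h=\varepsilon f$, where $f$ is a probability density on $[0,t]$. By Lemma 4, letting $\varepsilon\to0$ in Theorem 2 gives a rescaled form of (1) for the density $f$.

**Theorem 4 (Sharpness).** *Let $n\ge2$, $U=1$ and $U_1=\dots=U_n=1/n$.*

1. *For each $c>0$, there is a sequence of hazards and horizons along which $R_{\mathcal P}(t)\to e^{-nc}$ and $R(t)\to e^{-(2n-1)c}$.*
2. *The ratio of the C-MTTF with partitioning to the C-MTTF without it is unbounded over hazards for which both are finite.*
3. *For $n=2$, there is a hazard with two peaks on $[0,2]$ for which $R_{\mathcal P}(2)>R(2)$.*

*Proof.* See Appendix G. ∎

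The extremal hazards consist of regularly spaced waves of departures. A small group completes its recruitment between two waves, whereas the whole application stays exposed to several of them.

**Remark 1.** By Lemma 4 and the Cauchy–Schwarz inequality, $\phi_U\le2\,\mathbb E[U]\int_0^th^2$. For $h(s)=c/(1+s)$ and finite mean recruitment durations, the application therefore survives forever with positive probability. In contrast, a finite semi-Markov process fails almost surely if its holding times are finite and failure is reachable from every state. With an unlimited pool, the finite decomposition of [2] thus cannot be exact for all sojourn laws. Its exponential case is unaffected.

## VI. Conclusion and Future Work

For two-replica groups that recruit from an unlimited initial cohort, a conservative partition into $n$ groups divides the cumulative hazard by at most $2-1/n$, and this is sharp. There is no gain if the hazard is unimodal, or if recruitment is proportional to size and has a nonincreasing density. In those cases, any reliability benefit must come from an effect outside our assumptions, such as a shorter execution or a shorter search for a sufficiently powerful vehicle.

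We do not know whether (A2) can be removed from Theorems 2 and 3(i). Finite pools, recruitment of newly arrived vehicles, and three or more replicas also remain open.

## References

[1] P. Ghazizadeh, R. Florin, A. G. Zadeh, and S. Olariu, "Reasoning about mean time to failure in vehicular clouds," *IEEE Trans. Intell. Transp. Syst.*, vol. 17, no. 3, pp. 751–761, 2016.

[2] P. Abdisarabshali, M. Liwang, A. Rajabzadeh, M. Ahmadi, and S. Hosseinalipour, "Decomposition theory meets reliability analysis: Processing of computation-intensive dependent tasks over vehicular clouds with dynamic resources," arXiv:2210.07337.

[3] R. Florin, A. Ghazizadeh, P. Ghazizadeh, S. Olariu, and D. C. Marinescu, "Enhancing reliability and availability through redundancy in vehicular clouds," *IEEE Trans. Cloud Comput.*, vol. 9, no. 3, pp. 1061–1074.

[4] D. P. Gaver, "Time to failure and availability of paralleled systems with repair," *IEEE Trans. Rel.*, vol. R-12, pp. 30–38, 1963.

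[5] V. M. Dwyer, R. M. Goodall, and R. Dixon, "Reliability of 2-out-of-N:G systems with NHPP failure flows and fixed repair times," *Int. J. Rel. Qual. Saf. Eng.*, vol. 19, no. 1, 1250003, 2012.

[6] Q. Lian, W. Chen, and Z. Zhang, "On the impact of replica placement to the reliability of distributed brick storage systems," in *Proc. IEEE ICDCS*, 2005.

[7] V. Venkatesan, I. Iliadis, X.-Y. Hu, *et al.*, "Effect of replica placement on the reliability of large scale data storage systems," in *Proc. IEEE MASCOTS*, 2010.

[8] N. Alon and R. Yuster, "The 123 theorem and its extensions," *J. Combin. Theory Ser. A*, vol. 72, pp. 322–331, 1995.

[9] J. Li and M. Madiman, "A combinatorial approach to small ball inequalities for sums and differences," arXiv:1601.03927.

[10] J. L. Hodges and E. L. Lehmann, "Matching in paired comparisons," *Ann. Math. Statist.*, vol. 25, pp. 787–791, 1954.

[11] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

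## Appendix A: Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $r(x)$ be the probability that a group with two vehicles at time $x$ never fails under the truncated hazard. Then $R_U(t)=r(0)$. Conditioning on the first departure gives
$$r(x)=e^{-2H(x,\infty)}+\int_x^\infty2e^{-2H(x,u)}\,\mathbb E\big[e^{-H(u,u+U)}r(u+U)\big]\,\mu(du).$$
Hence $q(x)=e^{H(x,\infty)}r(x)$ is a bounded solution of
$$q(x)=e^{-H(x,\infty)}+2\int_x^\infty e^{-H(x,u)}\,\mathbb E[q(u+U)]\,\mu(du). \tag{7}$$

Conditioning on the first registered point shows that $Q^+$ also solves (7). Moreover, $1\le Q^+\le e^{H_t}$, because $N(x)$ is at most a Poisson variable of mean $H_t$. The difference $d$ of two bounded solutions satisfies
$$|d(x)|\le2\int_x^\infty\sup_{y\ge u}|d(y)|\,\mu(du).$$
Iterating gives $|d(x)|\le\|d\|_\infty(2H(x,\infty))^k/k!$ for every $k$, so $d=0$. Thus $q=Q^+$ and $R_U(t)=e^{-H_t}Q_U$.

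Fix the Poisson points and the sequence of dead times. By induction on $j$, opening the counter later cannot advance its $j$th registration. Hence $Q^+$ is nonincreasing, and so $P^+\le Q^+$. Monotonicity and (7) also give
$$Q^+(x)\le e^{-H(x,\infty)}+2\big(1-e^{-H(x,\infty)}\big)\mathbb E[Q^+(x+U)]\le2\,\mathbb E[Q^+(x+U)],$$
so $P^+\ge0$.

By (7), $Q^+$ is absolutely continuous with $(Q^+)'=-hP^+$ almost everywhere. This is the first identity in (2). Substituting it into $Q^+(x)-P^+(x)=2\,\mathbb E[Q^+(x)-Q^+(x+U)]$ gives the second. ∎

**Proof of Theorem 1.** Put $\kappa=1-2\bar G_U$, so that $|\kappa|\le1$. By (2),
$$P^+(x)=1+\int_x^\infty\kappa(s-x)P^+(s)\,\mu(ds).$$
Since $P^+$ is bounded, iteration yields
$$P^+(s_0)=1+\sum_{k\ge1}\int_{s_0<s_1<\dots<s_k}\prod_{j=1}^k\kappa(s_j-s_{j-1})\,\mu(ds_1)\cdots\mu(ds_k), \tag{8}$$
where the $k$th term has absolute value at most $H_t^k/k!$. Inserting (8) into $R_U(t)=e^{-H_t}(1+\int P^+d\mu)$ gives the stated Poisson expectation. Reflection only reverses the order of the gaps, so it leaves the product unchanged. ∎

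## Appendix B: Proofs of Lemmas 2 and 3

Both proofs use a Duhamel-type interpolation that follows $U$ before time $x$ and $V$ after it:
$$Y(x)=Q_U^-(x)Q_V^+(x)-2\iint_{u<x<s}\bar G_V(s-u)P_U^-(u)P_V^+(s).$$
This function is absolutely continuous, with $Y(-\infty)=Q_V$ and $Y(\infty)=Q_U$. By (2) and (3), for almost every $x$,
$$\begin{aligned}
Y'(x)&=h(x)\Big[P_U^-Q_V^+-Q_U^-P_V^+-P_U^-(Q_V^+-P_V^+)+2P_V^+\int_{-\infty}^x\bar G_V(x-u)P_U^-(u)\,\mu(du)\Big]\\
&=-2h(x)P_V^+(x)\int_{-\infty}^x(\bar G_U-\bar G_V)(x-u)P_U^-(u)\,\mu(du),
\end{aligned}\tag{9}$$
where functions without an argument are evaluated at $x$.

In the definition of $Y$, use $\bar G_V(s-u)\le\bar G_V(s-x)$ and $\int_{-\infty}^xP_U^-d\mu\le Q_U^-(x)$. With (2), this gives
$$Y(x)\ge Q_U^-Q_V^+-Q_U^-(Q_V^+-P_V^+)=Q_U^-(x)P_V^+(x). \tag{10}$$

**Proof of Lemma 2.** Integrating (9) gives (5). If $V=U$, then $Y\equiv Q_U$, and (10) is the first inequality in (4). The second follows by reflection. ∎

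**Proof of Lemma 3.** *Part 1.* By (3),
$$\mathbb E[\Lambda_U^-(U)]=2\iint_{u<s}\bar G_U(s-u)\frac{P^-(u)}{Q^-(s)}=\int\Big(1-\frac{P^-}{Q^-}\Big)d\mu=H_t-\log Q_U=\phi_U.$$
Let $V\le_{\rm st}U$. By (9), $Y$ is nonincreasing, so $Y\ge Q_U\ge1$. Divide (9) by $-Y$, apply (10), and integrate:
$$\phi_U-\phi_V=\log\frac{Q_V}{Q_U}\le2\iint_{u<s}(\bar G_U-\bar G_V)(s-u)\frac{P_U^-(u)}{Q_U^-(s)}=\phi_U-\mathbb E[\Lambda_U^-(V)].$$
This proves the claims for $\Lambda^-$. Reflection exchanges $\Lambda^-$ and $\Lambda^+$, and by Theorem 1 it preserves $\phi_U$ and $\phi_V$.

*Part 2.* Use the subscript $\tau$ for $U^\tau$. By (5), for $\tau'\ne\tau$,
$$\frac{Q_{\tau'}-Q_\tau}{\tau'-\tau}=-2\iint_{u<s}(\bar G_W-\bar G_A)(s-u)P_\tau^-(u)P_{\tau'}^+(s).$$
By (8) and its reflection, $P_\tau^\pm$ are uniformly bounded and continuous in $\tau$. Hence $Q_\tau$ is continuously differentiable, and
$$\frac{d\phi_\tau}{d\tau}=-\frac1{Q_\tau}\frac{dQ_\tau}{d\tau}=\mathbb E[\Gamma_\tau(W)]-\mathbb E[\Gamma_\tau(A)].$$
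Integrating over $\tau\in[0,1]$ finishes the proof. ∎

## Appendix C: Proof of Proposition 1

For $z>0$, let
$$E_z=\{(u,s):a<s-u<a+b,\ \omega(u,s)>z\}.$$
Define the degrees $d_1(u)=\mu\{s:(u,s)\in E_z\}$ and $d_2(s)=\mu\{u:(u,s)\in E_z\}$. Both are positive for almost every pair in $E_z$. Also define
$$D_z^\pm(x)=\mu\big\{x':|x-x'|<b,\ K^\pm\big(\min(x,x'),\max(x,x')\big)>z\big\}.$$

Suppose that $(u,s)$ and $(u',s)$ lie in $E_z$. Then $|u-u'|<b$, and (6) gives
$$K^-\big(\min(u,u'),\max(u,u')\big)\ge\omega\big(\min(u,u'),s\big)>z.$$
Hence $d_2(s)\le D_z^-(u)$ whenever $(u,s)\in E_z$. In the same way, $d_1(u)\le D_z^+(s)$. Since $y+1/y\ge2$ for $y>0$,
$$2\,(\mu\otimes\mu)(E_z)\le\iint_{E_z}\Big(\frac{d_2(s)}{d_1(u)}+\frac{d_1(u)}{d_2(s)}\Big)\le\int D_z^-\,d\mu+\int D_z^+\,d\mu.$$
Now integrate over $z>0$. The left side becomes $\Gamma(a+b)-\Gamma(a)$, and the right side becomes $\Lambda^-(b)+\Lambda^+(b)$. ∎

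## Appendix D: Proof of Proposition 2

If $a=0$ or $b=0$, the claim follows from (6), so let $a,b>0$. Put $E=\{(u,s):a<s-u<a+b\}$. Each pair in $E$ contributes $2\omega(u,s)$ to $\Gamma(a+b)-\Gamma(a)$. We divide this contribution between the two endpoints, so that the left endpoints receive at most $\Lambda^-(b)/2$ in total and the right endpoints at most $\Lambda^+(b)/2$.

**Step 1: Single crossing.** Extended by zero, $h$ is unimodal on $\mathbb R$ with mode $m$. For $c>0$,
$$h(z_0)>h(z_0+c)\quad\Longrightarrow\quad h(z)\ge h(z+c)\ \text{ for all }z\ge z_0. \tag{11}$$
Indeed, the hypothesis forces $z_0+c>m$. For $z_0\le z\le m$, we then have $h(z)\ge h(z_0)>h(z_0+c)\ge h(z+c)$. For $z>m$, the conclusion holds by monotonicity.

**Step 2: The division.** Define
$$\Delta(x)=H(x,x+b)-H(x+a,x+a+b)=H(x,x+a)-H(x+b,x+a+b). \tag{12}$$
For $(u,s)\in E$, write $x=s-a-b$, so that $x<u$. Let
$$E_1=\{(u,s)\in E:H(x,u)<\Delta(x)\},\qquad E_2=\{(u,s)\in E:H(s,u+a+b)<-\Delta(u)\},$$
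and set $\theta=1+\mathbf 1_{E_1}-\mathbf 1_{E_2}\in[0,2]$. The endpoint $u$ receives $\theta\omega$, and $s$ receives $(2-\theta)\omega$.

**Step 3: Sections of $E_1$ and $E_2$.** Fix $u$. Since $H$ is continuous and $-\Delta(u)\le H(u+a,u+a+b)$,
$$\mu\{s:(u,s)\in E_2\}=\max(-\Delta(u),0). \tag{13}$$
We claim that
$$\mu\{s:(u,s)\in E_1\}\le\max(\Delta(u),0). \tag{14}$$

Let $(u,s)\in E_1$, so that $\Delta(x)>0$. By the first expression in (12), $h(z_0)>h(z_0+a)$ for some $z_0<x+b$. By the second, $h(z_1)>h(z_1+b)$ for some $z_1<x+a$. Therefore (11) gives, for all $y\ge x$,
$$h(y+b)\ge h(y+a+b),\qquad h(y+a)\ge h(y+a+b).$$
Consequently, for almost every $y\ge x$,
$$\Delta'(y)=h(y+a)+h(y+b)-h(y+a+b)-h(y)\ge h(y+a+b)-h(y).$$
Integrating from $x$ to $u$ yields
$$\Delta(u)\ge\Delta(x)-H(x,u)+H(s,u+a+b)>H(s,u+a+b).$$
The points $s<u+a+b$ that satisfy this inequality have $\mu$-measure at most $\max(\Delta(u),0)$. This proves (14).

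**Step 4: The share of $u$.** Let $\nu_u(ds)=\theta(u,s)\,\mu(ds)$ on $(u+a,u+a+b)$. By (13) and (14), the total mass of $\nu_u$ is at most
$$H(u+a,u+a+b)+\Delta(u)=H(u,u+b).$$
Also, $\Delta(u)\le H(u,u+a)$ by (12). Hence, for $y\ge u+a$,
$$\nu_u((u,y])\le H(u+a,y)+\max(\Delta(u),0)\le H(u,y).$$
For $y<u+a$, the left side is zero. Altogether,
$$\nu_u((u,y])\le H\big(u,\min(y,u+b)\big)\qquad\text{for all }y\ge u.$$

The function $K^-(u,\cdot)$ is nonnegative and nonincreasing, and it dominates $\omega(u,\cdot)$. Applying the last inequality to its superlevel sets gives
$$\int\omega(u,s)\,\nu_u(ds)\le\int K^-(u,s)\,\nu_u(ds)\le\int_u^{u+b}K^-(u,s)\,\mu(ds).$$
Integrating against $\mu(du)$, we obtain $\iint_E\theta\omega\le\Lambda^-(b)/2$.

**Step 5: The share of $s$.** Replace $h(\cdot)$ by $h(-\,\cdot)$ and $(u,s)$ by $(-s,-u)$. This preserves unimodality and $\omega$, and it exchanges $K^-$ and $K^+$. It turns $\Delta(y)$ into $-\Delta(-y-a-b)$, so it also exchanges $E_1$ and $E_2$. Step 4 therefore gives $\iint_E(2-\theta)\omega\le\Lambda^+(b)/2$. Adding the two bounds proves the proposition. ∎

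## Appendix E: Proof of Proposition 3

For an interval $I$, let $\Gamma[I]=2\iint_{u<s,\ u,s\in I}\omega$, and define $\Lambda^\pm[I]$ in the same way from $K^\pm$.

**Step 1: Two intervals.** If $I$ lies to the left of $J$ and $c>0$, then
$$2\iint_{I\times J}\omega\le c\,\Lambda^-[I]+c^{-1}\Lambda^+[J]. \tag{15}$$
To prove this, choose $y$ with $\sup I\le y\le\inf J$, and put
$$S_z=\{u\in I:K^-(u,y)>z\},\qquad T_z=\{s\in J:K^+(y,s)>z\}.$$
By (6), a pair in $I\times J$ with $\omega>z$ lies in $S_z\times T_z$. The left side of (15) is thus at most
$$\int_0^\infty2\mu(S_z)\mu(T_z)\,dz\le c\int_0^\infty\mu(S_z)^2\,dz+c^{-1}\int_0^\infty\mu(T_z)^2\,dz.$$
Again by (6),
$$\int_0^\infty\mu(S_z)^2\,dz=2\iint_{u<u',\ u,u'\in I}\min\big(K^-(u,y),K^-(u',y)\big)\le\Lambda^-[I].$$
The bound for $T_z$ is symmetric, and (15) follows.

**Step 2: Sliding windows.** Let $g(w)=\mathbb E[\Gamma(w\xi)]$, $\ell^\pm(w)=\mathbb E[\Lambda^\pm(w\xi)]$ and $\ell=(\ell^-+\ell^+)/2$. A pair $u<s$ lies in $[x,x+w]$ for a set of $x$ of length $w\Pr[w\xi>s-u]$. Therefore,
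$$w\,g(w)=\int\Gamma\big[[x,x+w]\big]\,dx,\qquad w\,\ell^\pm(w)=\int\Lambda^\pm\big[[x,x+w]\big]\,dx. \tag{16}$$
Since $K^\pm\ge\omega$, the function $\ell-g$ is nondecreasing. Fix $b$ and put $D(a)=g(a+b)-g(a)$. We must show that $D(a)\le\ell(b)$.

**Step 3: The case $a\le b$.** Cut $[x,x+a+b]$ into a left part of length $a$ and a right part of length $b$, and apply (15) with $c=b/a$. Do the same with the lengths exchanged and $c=a/b$. Averaging the two bounds and using (16), we get
$$(a+b)\,g(a+b)\le a\,g(a)+b\,g(b)+b\,\ell(a)+a\,\ell(b).$$
Since $\ell(a)-g(a)\le\ell(b)-g(b)$,
$$(a+b)D(a)\le b\big(\ell(a)-g(a)\big)+b\,g(b)+a\,\ell(b)\le(a+b)\,\ell(b).$$

**Step 4: The case $a>b$.** By (16) and inclusion–exclusion,
$$(a+b)g(a+b)-2a\,g(a)+(a-b)g(a-b)=\int\Big(2\iint_{[x,x+b]\times[x+a,x+a+b]}\omega\Big)dx.$$
The left side equals $(a+b)D(a)-(a-b)D(a-b)$. By (15) with $c=1$, the right side is at most $2b\,\ell(b)$. Hence $D(a-b)\le\ell(b)$ implies $D(a)\le\ell(b)$. Induction on $\lceil a/b\rceil$, starting from Step 3, completes the proof. ∎

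## Appendix F: Proofs of Theorems 2 and 3

Consider a conservative partition with the joint law from (A1). Put $A_i=U_1+\dots+U_i$ and $W=A_n$. Let $U^\tau$ be the mixture in Lemma 3 with $A=U_1$, and let $\Gamma_\tau,\Lambda_\tau$ be its exposure functions. Lemmas 2 and 3 give
$$\phi_U\le\phi_W=\phi_{U_1}+\sum_{i=2}^n\int_0^1\mathbb E\big[\Gamma_\tau(A_{i-1}+U_i)-\Gamma_\tau(A_{i-1})\big]\,d\tau. \tag{17}$$
By (A2) and $W\ge U_1$, we have $U_i\le_{\rm st}U_1\le_{\rm st}U^\tau$. Part 1 of Lemma 3 then yields
$$\mathbb E[\Lambda_\tau(U_i)]\le\phi_{U_i}\qquad\text{for all }i\text{ and }\tau. \tag{18}$$

**Proof of Theorem 2.** Apply Proposition 1 inside each expectation in (17), with $a=A_{i-1}$ and $b=U_i$, and then use (18). This gives the first inequality. By (A2) and Lemma 2, $\phi_{U_1}\ge\frac1n\sum_i\phi_{U_i}$, which gives the second. ∎

**Proof of Theorem 3.** In case (i), apply Proposition 2 in place of Proposition 1. This gives $\phi_U\le\sum_i\phi_{U_i}$, which is the claim.

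In case (ii), Lemma 2 lets us assume that $U_i=w_iU$, with $w_1$ the largest weight. This partition is conservative. Khintchine's theorem [11, Sec. V.9] states that a random variable with a nonincreasing density on $(0,\infty)$ has the law of $\xi X$, where $\xi$ is uniform on $(0,1)$ and $X>0$ is independent of $\xi$. Write $U=\xi X$, condition on $X$, and apply Proposition 3 with $a=(w_1+\dots+w_{i-1})X$ and $b=w_iX$. The $i$th expectation in (17) is then at most $\mathbb E[\Lambda_\tau(U_i)]$, and (18) gives $\phi_U\le\sum_i\phi_{U_i}$.

The statement about the C-MTTF follows by integrating over $t$. ∎

## Appendix G: Proofs of Lemma 4 and Theorem 4

**Proof of Lemma 4.** By Lemma 3,
$$\phi_U=2\iint_{u<s}\bar G_U(s-u)K^-(u,s),$$
and $K^-\le1$ gives the upper bound.

For the lower bound, we may assume $\eta<1/3$. Since $(\log Q^-)'\le h$, we have $Q^-(u)/Q^-(s)\ge e^{-\eta}\ge1-\eta$ whenever $0\le s-u\le1$. As $U\le1$, it follows that
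$$P^-(u)=2\,\mathbb E[Q^-(u-U)]-Q^-(u)\ge(1-2\eta)Q^-(u).$$
Thus $K^-(u,s)\ge(1-2\eta)(1-\eta)\ge1-3\eta$ wherever $\bar G_U(s-u)>0$. ∎

**Proof of Theorem 4.** For a constant duration $w$, we have $\Phi_w=(\mu\otimes\mu)\{|s-u|<w\}$.

*Part 1.* Let $\delta=1/(2n^2)$, $d=1/n+2\delta$, $k\ge n$ and $t_k=kd$. Let $h$ have mass $\varepsilon=\sqrt{c/k}$ spread uniformly on each interval $[jd,jd+\delta]$, $0\le j<k$, and vanish elsewhere on $[0,t_k]$. These choices satisfy
$$\delta<1/n<d-\delta,\qquad (n-1)d+\delta<1<nd-\delta.$$
So two points of the support are within distance $1/n$ exactly when they lie in the same interval. They are within distance $1$ exactly when the indices of their intervals differ by at most $n-1$. Hence
$$\Phi_{1/n}=k\varepsilon^2=c,\qquad \Phi_1=\big((2n-1)k-n(n-1)\big)\varepsilon^2,\qquad \eta\le n\varepsilon.$$
As $k\to\infty$, Lemma 4 gives $n\phi_{1/n}\to nc$ and $\phi_1\to(2n-1)c$.

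*Part 2.* Continue this hazard by $h=0$ on $[t_k,L]$ and $h=1$ on $(L,\infty)$, where $L>t_k+1$. Both reliabilities are constant on $[t_k,L]$. At time $L$, every surviving group has two vehicles. From then on, each recruitment ends in failure with a fixed positive probability, so the mean residual lifetimes are finite and do not depend on $L$.

As $L\to\infty$, the ratio of the two C-MTTFs therefore tends to $R_{\mathcal P}(t_k)/R(t_k)$. By Part 1, this tends to $e^{(n-1)c}$ as $k\to\infty$, and $c$ is arbitrary.

*Part 3.* On $[0,2]$, take
$$h=\varepsilon\Big(\mathbf 1_{[0,1]}+\delta^{-1}\mathbf 1_{(1,\,1+\delta]}+\delta^{-1}\mathbf 1_{[3/2+2\delta,\ 3/2+3\delta]}\Big),\qquad 0<\delta<\tfrac16.$$
This hazard consists of a plateau followed by two peaks. As $\delta\to0$, the contributions to $\Phi_w/\varepsilon^2$ have the following limits.

| Location of the two points | $w=1/2$ | $w=1$ |
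|---|---|---|
| Both on the plateau | $3/4$ | $1$ |
| Plateau and first peak | $1$ | $2$ |
| Plateau and second peak | $0$ | $1$ |
| Both in the same peak | $2$ | $2$ |
| One in each peak | $0$ | $2$ |
| Total | $15/4$ | $8$ |

Thus $\Phi_1/(2\Phi_{1/2})\to16/15$. This ratio does not depend on $\varepsilon$, so we fix $\delta$ for which it exceeds $1$. Since $\eta\le3\varepsilon$, Lemma 4 gives $\phi_1>2\phi_{1/2}$ for all sufficiently small $\varepsilon$. That is, $R_{\mathcal P}(2)>R(2)$. ∎
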